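\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Yfull}{\widehat{Y}^{\mathrm{full}}}
\newcommand{\Yw}{\widehat{Y}^{\omega}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}

\title{Optimal Approximation Rates for Ensembles of Localized Volterra Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Volterra models of systems with many inputs are expensive to identify, even in tensor network form. Tensor Head Averaging (THA), proposed by Khoshnan, Petritsch and Bagley, replaces the model on all \(p\) inputs by a weighted average of \(K\) models, called heads, on \(k\) inputs each. Their error bounds require the full model to be computed first, and they give no rate. We determine the best worst-case rate attainable by any linear combination of least-squares heads. For degree \(d\ge2\) and feature condition number at most \(\kappa\), the optimal relative error is
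\[
\varrho^{(1+o(1))\min\{k,\ \log K/\log(p/k)\}}
\]
as \(p/k\) and the minimum tend to infinity, where \(\varrho=\varrho(d,\kappa)<1\) is an explicit elliptic modulus. The upper bound is deterministic and finite-sample, and it uses signed weights chosen before the data are seen. The lower bound holds even when subsets and weights are fitted to the data. For Gaussian inputs we obtain the same law with a constant independent of the degree. With the nonnegative weights of the original algorithm, by contrast, the worst-case relative error tends to one as \(k/p\to0\), and training the heads can be worse than truncating the full model.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Nonlinear systems with memory occur throughout physiology, control and signal processing. The Volterra series describes such a system by a polynomial in its recent inputs, and it approximates every time-invariant system with fading memory.\cite{boyd} Its drawback is its size: with \(p\) inputs, memory \(M\) and degree \(d\), there are on the order of \((pM)^d\) coefficients. The tensor network algorithm MVMALS of Batselier, Chen and Wong\cite{batselier} avoids the exponential growth in \(d\) when the kernels have low rank, but its cost is still a high power of \(p\).

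Khoshnan, Petritsch and Bagley\cite{tha} proposed Tensor Head Averaging (THA) as a remedy. Several small models, the heads, are fitted independently on subsets of the inputs, and their predictions are averaged with convex weights. The main results of that paper (Theorems 1--3) bound the distance from the ensemble to the full model by a coverage term and a term that measures ``baking,'' the tendency of a head to absorb omitted dynamics that are correlated with its own inputs. Both terms involve the full model, and the authors point out that their bound does not predict the error in advance. This leaves open how accurate \(K\) heads of size \(k\) can be.

Related ensembles have been studied in statistics and numerical analysis. Uniform averages of linear regressions on feature subsets act as shrinkage estimators, as shown by Elliott et al.\cite{elliott} and LeJeune et al.\cite{lejeune} Balkus and Hejazi\cite{balkus} recently bounded the excess risk of a fit on a random subset of parameters by a multiple of the omitted fraction, a factor that is small only when nearly all parameters are kept. The combination technique forms signed sums of fits on subspaces. It is exact when the projections commute and can be unstable otherwise, which led Garcke, Hegland and Challis to optimize its coefficients for each data set.\cite{garcke,hegland} We are not aware of a previous result that gives the optimal error of such combinations for correlated features.

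We obtain this rate by treating the fraction of retained inputs as a complex variable. Small heads determine the first Taylor coefficients of the average head at fraction zero, and the full model is its value at fraction one. Recovering a global quantity in this way is the idea of cluster expansions and of Barvinok's interpolation method,\cite{barvinok} and it is close to the approximate inclusion--exclusion of Linial and Nisan.\cite{linial} The nearest analytic result is due to Duerinckx and Gloria,\cite{duerinckx} who proved that homogenized coefficients depend analytically on a Bernoulli parameter. Here we find an explicit ellipse on which the average head is bounded uniformly in \(p\), and we construct Volterra data showing that the resulting rate is optimal. Our contributions are the following:

\begin{enumerate}
\item \textbf{A Priori Error Bound:} With explicit signed weights, at most \((9p/k)^n\) heads of size at most \(k\) reach relative error \(O(n\varrho^n)\), for every \(n\le k\). The implied constant does not depend on the number of inputs, the memory, the number of outputs or the number of samples.
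\item \textbf{Matching Lower Bound:} No choice of subsets and real weights has a better exponential rate, even if the choice is made with knowledge of the full model.
\item \textbf{Gaussian Inputs:} In the population norm, the optimal rate depends only on the condition number of the input covariance.
\item \textbf{Limits of Convex Averaging:} We give nearly matching upper and lower bounds for the original algorithm. We also give a counterexample to the conclusion drawn in \cite{tha} that the trained ensemble is more accurate than truncation.
\end{enumerate}

Section~\ref{sec:prelim} sets up the problem and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:bounds} states the error bounds, and Section~\ref{sec:limits} draws their consequences for baking and cost. The main text contains proof sketches; complete proofs are in the appendices.

\section{Preliminaries}
\label{sec:prelim}

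\subsection{Volterra Models and Head Projections}

A data set consists of an input record \(\mathbf u(t)\in\R^p\), \(2-M\le t\le N\), and an output matrix \(Y\in\R^{N\times l}\). The regressors at time \(t\in\{1,\dots,N\}\) are the \(pM\) numbers \(u_i(t-j)\), \(0\le j<M\). As in \cite{tha}, errors are measured in the norm \(\|\cdot\|_{F,N}=N^{-1/2}\|\cdot\|_F\). An unmarked norm is the Euclidean norm or its operator norm, and \([p]=\{1,\dots,p\}\). We assume \(d\ge2\) unless stated otherwise.

\begin{definition}[Heads and Ensembles]
For \(S\subseteq[p]\), let \(\cH_S\subseteq\R^N\) consist of the values on the record of all polynomials of degree at most \(d\) in the regressors of the inputs in \(S\). Let \(\Pi_S\) be the orthogonal projection onto \(\cH_S\), and put \(\Pi=\Pi_{[p]}\). The head on \(S\) predicts \(\Pi_SY\). The full model and the ensemble with weights \(\omega\) predict
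\[
\Yfull\coloneqq\Pi Y,\qquad \Yw\coloneqq\sum_S\omega_S\Pi_SY .
\]
The relative error is \(\|\Yw-\Yfull\|_{F,N}/\|\Yfull\|_{F,N}\), where we assume \(\Yfull\ne0\).
\end{definition}

\noindent The head on the empty set is the sample mean. THA is the case \(\omega_S\ge0\), \(\sum_S\omega_S=1\).

These are the exact least-squares fits that MVMALS aims to compute. Suppose that rank truncation or a local minimum leaves the loss of the model on \(S\) above its least-squares minimum by \(\delta_S^2\). By the Pythagorean theorem, its prediction is then at distance \(\delta_S\) from \(\Pi_SY\). Our upper bounds therefore apply to the computed models after adding
\begin{equation}
\label{eq:inexact}
\delta_{[p]}+\sum_S|\omega_S|\,\delta_S
\end{equation}
to the absolute error. The lower bounds concern exact fits.

\subsection{Conditioning and Worst-Case Error}

The Kronecker features of \cite{tha} repeat monomials, so their Gram matrix is singular. We measure conditioning in a basis without repetitions.

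\begin{definition}[\(\kappa\)-Conditioned Data]
A local basis is a matrix \(\Phi\) with independent columns, each labeled by a set of at most \(d\) inputs, such that for every \(S\) the columns with label contained in \(S\) span \(\cH_S\). For \(\kappa>1\), a data set is \(\kappa\)-conditioned if \(G=\Phi^\top\Phi\) has condition number at most \(\kappa\) for some local basis.
\end{definition}

\noindent The algorithm needs \(\kappa\), but not the basis. The condition requires \(N\ge\binom{pM+d}{d}\), and it can hold with \(\kappa\) independent of \(p\). For example, take an ergodic Gaussian input whose regressor covariance has condition number \(\kappa_0\). Suitably scaled Wick products have a population Gram matrix of condition number at most \(\kappa_0^d\), so long enough records are \(\kappa\)-conditioned for any \(\kappa>\kappa_0^d\).

Let \(P_S\) be the diagonal mask that keeps the columns with label contained in \(S\). Then
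\begin{equation}
\label{eq:proj}
\Pi_S=\Phi\,(P_SGP_S)^+\,\Phi^\top .
\end{equation}

\begin{definition}[Optimal Worst-Case Error]
Fix \(d\) and \(\kappa\). We define
\[
\cE(p,k,K)\coloneqq\sup_{\text{data}}\ \inf_{\omega}\ \frac{\|\Yw-\Yfull\|_{F,N}}{\|\Yfull\|_{F,N}} .
\]
The supremum is over \(\kappa\)-conditioned data sets with \(p\) inputs and any \(M,N,l\). The infimum is over real weights supported on at most \(K\) sets, each of size at most \(k\).
\end{definition}

\noindent Since the infimum is inside the supremum, a lower bound on \(\cE\) covers every rule for choosing subsets and weights.

\subsection{The Rate Constant}

Put
\[
\eta=\frac{\kappa-1}{\kappa+1},\qquad \tau=\eta^{-1/d},\qquad R=\tau+\sqrt{\tau^2-1},\qquad q=R^{-2}.
\]
Let \(\Omega=\{z\in\mathbb C:|z|+|1-z|<\tau\}\), an ellipse with foci \(0\) and \(1\). Let \(\varphi\) be the conformal map from \(\Omega\) onto the unit disk with \(\varphi(0)=0\) and \(\varphi'(0)>0\), and let \(\psi\) be its inverse.

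\begin{definition}[Extrapolation Rate]
The extrapolation rate is
\[
\varrho=\varrho(d,\kappa)\coloneqq\varphi(1)=\frac4R\prod_{j\ge1}\Big(\frac{1+q^{2j}}{1+q^{2j-1}}\Big)^{4}\in(0,1).
\]
\end{definition}

\noindent The product formula is verified in Appendix~\ref{app:map}. It identifies \(\varrho\) as the elliptic modulus with nome \(q\). For instance, \(\varrho(1,2)\approx0.613\) and \(\varrho(2,2)\approx0.898\). For fixed \(d\), Jacobi's imaginary transformation gives \(1-\varrho\sim8\exp(-\pi^2\sqrt{d\kappa}/4)\) as \(\kappa\to\infty\).

Throughout, \(c\) and \(C\) denote positive constants that depend only on \(d\) and \(\kappa\).

\section{The Extrapolated THA Algorithm}
\label{sec:alg}

\subsection{Construction and Weights}

Fix an order \(n\) with \(1\le n\le k\le p\). Split the inputs into \(p'=\lceil p/\lfloor k/n\rfloor\rceil\) blocks of size at most \(\lfloor k/n\rfloor\). We train one head on every union of at most \(n\) blocks. Put
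\[
r_n=\frac{n+1}{n+2},\qquad \lambda=\min\{1,\varrho/r_n\},\qquad \gamma_0=1,\qquad \gamma_i=\varrho^i\big(1-\lambda^{2(n+1-i)}\big)\quad(1\le i\le n).
\]
A head made of \(j\) blocks receives the weight
\begin{equation}
\label{eq:weights}
\omega^{(j)}\coloneqq\sum_{i=0}^n\gamma_i\,[w^i]\Big(\psi(w)^j(1-\psi(w))^{p'-j}\Big),
\end{equation}
where \([w^i]\) extracts a Taylor coefficient at \(0\). These weights are real. They vanish for \(j>n\) because \(\psi(0)=0\), and their sum over all heads is \(\gamma_0=1\) by the binomial theorem. Nonnegativity is thus the only constraint on the THA weights that we drop.

\subsection{Pseudocode}

Algorithm~\ref{alg:xtha} collects these steps. The heads are trained independently, and the weights need no validation data.

\begin{algorithm}[ht]
\caption{Extrapolated THA}\label{alg:xtha}
\begin{algorithmic}[1]
\Require Input record, outputs \(Y\), memory \(M\), degree \(d\)
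\Require Head size \(k\), order \(n\le k\), condition bound \(\kappa\)
\State Split \([p]\) into \(p'\) blocks of size at most \(\lfloor k/n\rfloor\)
\State Compute \(\omega^{(0)},\dots,\omega^{(n)}\) from Eq.~\eqref{eq:weights}
\For{each set \(J\) of at most \(n\) blocks} \Comment{In parallel}
\State \(\widehat Y_J\gets\) least-squares Volterra fit of \(Y\) on the inputs in these blocks
\EndFor
\State \Return \(\sum_J\omega^{(|J|)}\widehat Y_J\)
\end{algorithmic}
\end{algorithm}

\subsection{Computational Complexity Analysis}
\label{subsec:cost}

Since \(n\le p'\le3np/k\), the number of heads is
\[
\sum_{j\le n}\binom{p'}{j}\le\Big(\frac{ep'}{n}\Big)^n\le\Big(\frac{9p}{k}\Big)^n .
\]
By Theorem~\ref{thm:upper} below, relative error \(\varepsilon\) is reached at order \(n=(1+o(1))\log\varepsilon/\log\varrho\). Taking \(k=n\) gives heads whose size does not depend on \(p\). Taking \(k\ge n\) proportional to \(p\) gives a number of heads that is polynomial in \(1/\varepsilon\) and does not depend on \(p\).

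The gain is in the size of the individual problems. We do not claim a saving in total arithmetic, and Section~\ref{sec:limits} shows that such savings are limited for every choice of weights. The signed weights can also be large, so by Eq.~\eqref{eq:inexact} the heads must be solved accurately.

\section{A Priori Finite-Sample Error Bounds}
\label{sec:bounds}

\subsection{The Convex THA Baseline}

We begin with the original algorithm. For convex weights, define
\[
c_\omega\coloneqq\min_{|T|\le d}\sum_{S\supseteq T}\omega_S,\qquad f_\kappa(x)\coloneqq\frac{\kappa(1-x)}{x+\kappa(1-x)} .
\]
The number \(c_\omega\) is the smallest eigenvalue of the coverage operator of \cite{tha}. For \(k\ge d\), uniform weights on the sets of size \(k\) give \(c_\omega=\binom kd/\binom pd\), which is asymptotic to \((k/p)^d\) for large \(k\).

\begin{theorem}[Error of Convex THA]
\label{thm:convex}
On every \(\kappa\)-conditioned data set, an ensemble with convex weights has relative error at most \(f_\kappa(c_\omega)\). Conversely, for every \(p\) there is a \(\kappa\)-conditioned data set on which every convex combination of heads of size at most \(k\) has relative error at least \(f_\kappa\big((k/p)^d\big)\).
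\end{theorem}

\begin{proof}[Proof Sketch]
The upper bound uses the stable-splitting argument from the theory of subspace correction.\cite{xu} For the lower bound, the output is spread evenly over the features and lies in the least excited direction of \(G\). See Appendix~\ref{app:convex}.
\end{proof}

\noindent Thus the worst-case error of convex averaging tends to \(1\) as \(k/p\to0\), however many heads are used.

\subsection{Main Result: The Optimal Rate}

Signed weights remove this obstruction.

\begin{theorem}[Dimension-Free Finite-Sample Bound]
\label{thm:upper}
Let \(1\le n\le k\le p\). Algorithm~\ref{alg:xtha} uses at most \((9p/k)^n\) heads of size at most \(k\). On every \(\kappa\)-conditioned data set,
\[
\big\|\Yw-\Yfull\big\|_{F,N}\le\frac{6\kappa}{\eta}\,(n+2)\,\varrho^{\,n+1}\,\big\|\Yfull\big\|_{F,N}.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Treat each block as one input, and let \(\cA(z)\) be the expected head projection when each input is kept with probability \(z\). This is a matrix polynomial with \(\cA(1)=\Pi\). For complex \(z\), we represent the indicators of the inputs by commuting idempotents of norm \(|z|+|1-z|\). A Neumann series then bounds \(\cA\) inside \(\Omega\), independently of \(p\). The ensemble is a damped Taylor polynomial of \(\cA\circ\psi\), evaluated at \(\varrho\). See Appendix~\ref{app:upper}.
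\end{proof}

The next result shows that neither the constant \(\varrho\) nor the exponent of \(p/k\) can be improved asymptotically.

\begin{theorem}[Lower Bound for Arbitrary Subsets and Weights]
\label{thm:lower}
Let \(n\ge1\) and \(2n\le m\le p\) be integers. Suppose that
\[
k\le n\qquad\text{or}\qquad K\binom{m}{n+1}\Big(\frac kp\Big)^{n+1}\le\frac12 .
\]
Then
\[
\cE(p,k,K)\ge c\,n^{-4d-1}e^{-Cn^2/m}\varrho^{\,n}.
\]
The bound is witnessed by a noiseless Volterra system with one output.
\end{theorem}

\begin{proof}[Proof Sketch]
We build systems on \(m\) inputs for which the energy captured by a head on \(S\) depends only on \(|S|/m\). Averaging over their parameters produces every Chebyshev polynomial, at a cost of \(R^\ell\) times a power of \(\ell\) in degree \(\ell\). Accurate weights must therefore extrapolate a product of the functions \(\varphi-\varphi(j/m)\), chosen to vanish at all head sizes up to \(n\). Its value at \(1\) is about \(\varrho^n\), which forces the error. A minimax argument gives one system that defeats all weights, and we place a copy of it on every set of \(m\) inputs. See Appendices~\ref{app:hard} and~\ref{app:lower}.
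\end{proof}

Together the two bounds determine the rate.

\begin{theorem}[Optimal Rate of Head Ensembles]
\label{thm:rate}
Fix \(d\ge2\) and \(\kappa>1\), and put \(\nu=\min\{k,\ \log K/\log(p/k)\}\). If \(p/k\to\infty\) and \(\nu\to\infty\), at any relative speed, then
\[
\cE(p,k,K)=\varrho(d,\kappa)^{(1+o(1))\nu}.
\]
Moreover, if \(k\ge2\), \(p\ge k^2\) and \(K\ge(9p/k)^k\), then
\[
c\,k^{-4d-1}\varrho^k\le\cE(p,k,K)\le C\,k\,\varrho^k .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Apply Theorems~\ref{thm:upper} and~\ref{thm:lower} with \(n\sim\nu\) and with \(m/n\) growing slowly. See Appendix~\ref{app:rate}.
\end{proof}

\subsection{Gaussian Inputs}

For Gaussian inputs, the degree drops out of the rate. In this subsection the \(pM\) regressors form a Gaussian vector whose covariance has condition number at most \(\kappa\); stationarity is not assumed. The output is any square-integrable random vector, and projections and errors are taken in \(L^2\). Let \(\cE_{\mathrm G}(p,k,K)\) be the optimal worst-case error over this class.

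\begin{theorem}[Degree-Independent Rate for Gaussian Inputs]
\label{thm:gauss}
Let \(d\ge1\) and \(\varrho_1=\varrho(1,\kappa)\). With heads of degree \(d\) and the weights~\eqref{eq:weights} computed for degree one, Algorithm~\ref{alg:xtha} has relative error at most
\[
6\big((2n+3)\kappa/\eta\big)^d\varrho_1^{\,n+1}.
\]
Under the hypotheses of Theorem~\ref{thm:lower}, \(\cE_{\mathrm G}(p,k,K)\ge c\,n^{-5}e^{-Cn^2/m}\varrho_1^{\,n}\). Hence \(\cE_{\mathrm G}(p,k,K)=\varrho_1^{(1+o(1))\nu}\) as \(p/k\to\infty\) and \(\nu\to\infty\).
\end{theorem}

\begin{proof}[Proof Sketch]
On each Wiener chaos, the head projection is a tensor power of the linear one. The norm used to prove Theorem~\ref{thm:upper} is submultiplicative, so the ellipse for degree one serves for all degrees. See Appendix~\ref{app:gauss}.
\end{proof}

\section{Limits on Baking and Cost}
\label{sec:limits}

A trained head fits the output at least as well as the model obtained from the full one by deleting all monomials that involve omitted inputs. In \cite{tha}, an analysis of single heads leads to the conclusion that the trained ensemble also improves on the average of these truncated models. That step fails in general.

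\begin{proposition}[Baking Can Increase the Ensemble Error]
\label{prop:baking}
Take the data set of Theorem~\ref{thm:convex} and uniform weights on the sets of size \(k\), and put \(x=(k/p)^d\). The trained ensemble has relative error at least \(f_\kappa(x)\). The truncated ensemble has relative error at most
\[
\Big((1-x)^2+\frac{\kappa}{p}\binom d2\Big)^{1/2}.
\]
For fixed \(k/p\in(0,1)\) and large \(p\), truncation is therefore strictly better.
\end{proposition}

\begin{proof}[Proof Sketch]
Truncation keeps a fraction \(x\) of the output direction, whereas a trained head keeps only \(x/(x+\kappa(1-x))\). The other errors of the truncated heads almost cancel in the average. See Appendix~\ref{app:convex}.
\end{proof}

\noindent For \(d=2\), \(\kappa=4\) and \(k=p/2\), truncation wins for all even \(p\ge14\).

The lower bound also restricts the available savings. In the cost estimate of \cite{tha}, THA replaces \(p^6\) by \(Kk^6\). Theorem~\ref{thm:lower} with \(n=5\) and \(m=10\) shows that \(\cE(p,k,K)\ge c\) whenever \(p\ge10\) and \(Kk^6\le p^6/420\). This applies to heads trained once on the original output. Sequential methods escape it: applying convex THA repeatedly to the residual is a subspace correction iteration,\cite{xu} and by Theorem~\ref{thm:convex} each round multiplies the error by at most \(f_\kappa(c_\omega)\).

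\section{Conclusion}

We have determined how quickly independently trained localized Volterra models can approach the full least-squares model. The effective order of an ensemble is \(\min\{k,\log K/\log(p/k)\}\). Asymptotically, each unit of order reduces the optimal worst-case error by the factor \(\varrho\). Fixed signed weights attain this rate, fitted weights cannot improve it, and convex weights do not converge at all when \(k/p\to0\).

Several questions remain. The polynomial factors in our bounds do not match. The worst-case systems have long memory, so better rates may hold when \(M\) is fixed. Finally, it would be useful to know what can be guaranteed for low-rank systems with fewer samples than monomials, where our conditioning hypothesis cannot hold.

\appendix

\section{Construction of Worst-Case Systems}
\label{app:hard}

We first reduce the construction of data to linear algebra, and then prove the lower bound in that setting. Except for Lemma~\ref{lem:realize}, this appendix is valid for all \(d\ge1\).

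\subsection{Setup: Tensor Instances}

\begin{definition}[Instance]
An instance on \(p\) inputs consists of:
\begin{itemize}
\item a Euclidean space \(V\) with finitely many coordinates, each assigned to one input;
\item a symmetric operator \(G\) on \(V^{\otimes d}\), with spectrum in \([1-\eta,1+\eta]\) and an orthonormal eigenbasis of pure tensors;
\item a nonzero vector \(y\in V^{\otimes d}\).
\end{itemize}
Let \(D_S\) project \(V\) onto the coordinates assigned to \(S\). Put \(P_S=D_S^{\otimes d}\) and \(\Pi_S=(P_SGP_S)^+G\). The relative error of weights \(\omega\) is \(\|y-\sum_S\omega_S\Pi_Sy\|_G/\|y\|_G\), where \(\langle y,y'\rangle_G=y^\top Gy'\).
\end{definition}

\noindent Here \(\Pi_S\) is the \(G\)-orthogonal projection onto the range of \(P_S\).

Instances can be mixed. Take finitely many instances \((V_i,G_i,y_i)\) with \(\|y_i\|_{G_i}=1\), and probabilities \(\theta_i\). Put \(V=\bigoplus_iV_i\) and \(y=\sum_i\sqrt{\theta_i}\,y_i\). Let \(G\) equal \(G_i\) on \(V_i^{\otimes d}\) and the identity on all other products of summands. The result is an instance. For every \(\omega\), its squared relative error is the \(\theta\)-average of those of its components.

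\subsection{Realization by a Single Input Record}

\begin{lemma}[Realization]
\label{lem:realize}
Let \(d\ge2\). For every instance there is a noiseless \(\kappa\)-conditioned data set with one output on which all weights have the same relative error as on the instance.
\end{lemma}

\begin{proof}
A \emph{variable} is a pair (input, lag) in \([p]\times\mathbb Z\), and a \emph{pulse} is a finitely supported real function of the variables. Write finitely many pulses into one record, with at least \(M\) zero samples before and after each. Apart from zero vectors, the regressor vectors of this record are the translates of the pulses, restricted to the window \([p]\times\{0,\dots,M-1\}\).

For each color \(g\in[d]\) and each coordinate of \(V\), designate a variable of the input to which the coordinate is assigned. Choose the lags of all designated variables to be distinct powers of two, and take \(M\) larger than these lags. The designated variables of color \(g\) form a vector \(x^{(g)}\in V\). A \emph{transversal} is a set consisting of one designated variable of each color. Call a set \emph{special} if it is a translate of a transversal, and call the product of its variables a special monomial.

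A nonzero difference of powers of two determines both powers. Hence two different translates of the designated set share at most one variable. Since \(d\ge2\), each special set lies in exactly one such translate. We call the corresponding translation its \emph{shift}.

The record has three parts, which depend on a small \(\theta>0\) and a large integer \(\Lambda\).
\begin{enumerate}
\item For each eigenbasis vector \(v_1\otimes\dots\otimes v_d\) of \(G\), with eigenvalue \(\alpha\), include the \(2^d\) \emph{main pulses}
\[
(x^{(1)},\dots,x^{(d)})=\big(\pm(2^{-d}\alpha)^{1/2}v_1,\ \pm v_2,\ \dots,\ \pm v_d\big).
\]
They vanish on all other variables.
\item Choose one set \(A\) from each translation class of nonempty, nonspecial subsets of the window with at most \(d\) elements. Take a finite family of \emph{auxiliary pulses} with support \(A\), on which distinct monomials of degree at most \(d\) in the variables of \(A\) have cosine at most \(\theta\) in absolute value. Include this family \(\Lambda^{d+1-|A|}\) times.
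\item Append \(\Lambda^{d+1}\) zero samples.
\end{enumerate}
The families in the second part exist. Indeed, for independent values \(e^{s\xi}\) with \(\xi\) standard normal, the monomials with exponent vectors \(\beta,\beta'\) have cosine \(\exp(-s^2\|\beta-\beta'\|^2/2)\) in \(L^2\). It suffices to take \(s\) large and draw a large sample.

Now consider the Gram matrix of the distinct monomials of degree at most \(d\) in the window. A special monomial vanishes on all translates of auxiliary pulses. It can be nonzero only on main pulses translated by its own shift. On those rows, the sum over signs makes it orthogonal to every monomial that is not special with the same shift. This is because a monomial of degree at most \(d\) that is odd in each of the \(d\) colors is the product of a transversal. Each shift therefore contributes a separate diagonal block, which is a principal submatrix of \(G\). The block for shift zero is \(G\) itself.

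Every other monomial has nonspecial support \(A\), possibly empty. Its squared norm is a positive multiple of \(\Lambda^{d+1-|A|}\), plus \(O(\Lambda^{d-|A|})\). For different supports \(A\) and \(A'\), the inner product is \(O(1+\Lambda^{d+1-|A\cup A'|})\). Since \(|A\cup A'|>(|A|+|A'|)/2\), the cosine tends to zero as \(\Lambda\to\infty\). For distinct monomials with equal support, the limiting cosine is at most \(\theta\) in absolute value. The number of monomials does not depend on \(\theta\) or \(\Lambda\). Thus, for small \(\theta\) and large \(\Lambda\), these monomials scaled to unit norm have a Gram matrix with spectrum in \([1-\eta,1+\eta]\).

We have obtained a local basis with condition number at most \((1+\eta)/(1-\eta)=\kappa\). Let the output be the polynomial \(\langle y,x^{(1)}\otimes\dots\otimes x^{(d)}\rangle\). It lies in the block of shift zero, which is orthogonal to all other monomials. Every head projection therefore acts on it as in the instance.
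\end{proof}

\subsection{Instances That Depend Only on Head Size}

Let \(d\mu(x)=\frac2\pi\sqrt{1-x^2}\,dx\) be the semicircle law on \([-1,1]\). Write
\[
a=2t-1,\qquad \chi(a,b,x)=ab+x\sqrt{1-a^2}\sqrt{1-b^2}.
\]
For \(\delta\in[0,1]\), \(\mathbf b\in[-1,1]^d\) and \(t\in[0,1]\), define
\begin{equation}
\label{eq:F}
F_{\delta,\mathbf b}(t)\coloneqq t^d\sum_{h\ge0}\eta^h\prod_{g=1}^d\int\big(\delta+(1-\delta)\chi(a,b_g,x)\big)^h\,d\mu(x).
\end{equation}
The series converges uniformly, since \(|\chi|\le1\). The following construction is modeled on the Fock space representation of free random variables.\cite{vdn}

\begin{lemma}[Captured Energy]
\label{lem:stack}
For all \(m\), \(\delta\) and \(\mathbf b\), there is a sequence of instances on \(m\) inputs such that \(\|y\|_G^2\le1/(1-\eta)\) and
\[
\langle y,\Pi_Sy\rangle_G\to F_{\delta,\mathbf b}(|S|/m)\qquad\text{for every }S\subseteq[m].
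\]
\end{lemma}

\begin{proof}
Let \(V=\bigoplus_{j=1}^L(\R^m)^{\otimes j}\), and assign the coordinate \((i_1,\dots,i_j)\) to input \(i_1\). Put \(s=m^{-1/2}(1,\dots,1)^\top\) and \(Q=I-ss^\top\). Let \(Z\) act as \(2ss^\top-I\) on the first factor of every summand. Define \(A\) to be zero on the last summand, and on the others put
\[
A(x\otimes w)=s\otimes Qx\otimes w\qquad(x\in\R^m).
\]
Then \(\|A\|\le1\), \(A^2=0\) and \(ZA=A=-AZ\). The ranges of \(A\) and \(A^\top\) are orthogonal, so \((A+A^\top)^2=AA^\top+A^\top A\preceq I\). Also, \(A+A^\top\) anticommutes with \(Z\). Squaring now shows that
\[
W_b=bZ+\sqrt{1-b^2}\,(A+A^\top)
\]
is a symmetric contraction for \(|b|\le1\). Regard \(s\) as an element of the first summand, and put
\[
E=\eta\bigotimes_{g=1}^d\big(\delta I+(1-\delta)W_{b_g}\big),\qquad G=I-E,\qquad v=s^{\otimes d},\qquad y=G^{-1}v .
\]
This is an instance, and \(\|y\|_G^2=v^\top G^{-1}v\le1/(1-\eta)\). Moreover,
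\begin{equation}
\label{eq:energy}
\langle y,\Pi_Sy\rangle_G=v^\top(P_SGP_S)^+v=\sum_{h\ge0}v^\top P_S(EP_S)^hv .
\end{equation}

Let \(t=|S|/m\in(0,1)\). Define unit vectors
\[
e_1=D_Ss/\sqrt t,\qquad s'=Qe_1/\sqrt{1-t},\qquad e_j=e_1\otimes(s')^{\otimes(j-1)}\quad(j\le L).
\]
Then \(e_1=\sqrt t\,s+\sqrt{1-t}\,s'\) and \(D_Ss'=\sqrt{1-t}\,e_1\). With \(e_0=e_{L+1}=0\), it follows that
\[
D_SZe_j=(2t-1)e_j,\qquad D_SAe_j=\sqrt{t(1-t)}\,e_{j+1},\qquad D_SA^\top e_j=\sqrt{t(1-t)}\,e_{j-1}.
\]
Thus \(D_SW_bD_S\) preserves the span of the orthonormal vectors \(e_j\). It acts there as \(\chi(a,b,J_L)\), where \(J_L\) is tridiagonal with zero diagonal and off-diagonal entries \(1/2\).

Each term of Eq.~\eqref{eq:energy} factors over the \(d\) tensor positions. The sum therefore equals Eq.~\eqref{eq:F} with \(\mu\) replaced by the spectral measure of \(J_L\) at \(e_1\). These measures are supported in \([-1,1]\). Their moments count Dyck paths and converge to those of \(\mu\) as \(L\to\infty\). This proves the claim for \(0<t<1\). For \(t=0\) both sides vanish, and for \(t=1\) the claim follows from \(W_bs=bs\).
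\end{proof}

\subsection{A Lower Bound for Fixed Weights}

Fix \(n\ge1\), \(m\ge2n\) and real weights \(\omega_S\) on the sets \(S\subseteq[m]\) with \(|S|\le n\). Let \(\varepsilon\) be the supremum of their relative error over all instances on \(m\) inputs. For functions \(F\) on \([0,1]\), define
\[
\cL(F)\coloneqq F(1)-\sum_S\omega_SF(|S|/m).
\]
Apply the Cauchy--Schwarz inequality to \(\langle y,y-\sum_S\omega_S\Pi_Sy\rangle_G\) in Lemma~\ref{lem:stack}. In the limit this gives
\begin{equation}
\label{eq:LF}
|\cL(F_{\delta,\mathbf b})|\le\frac{\varepsilon}{1-\eta}\qquad\text{for all }\delta,\mathbf b .
\end{equation}
We convert this into a bound on the Chebyshev polynomials \(T_\ell\).

\begin{lemma}[Chebyshev Test Functions]
\label{lem:cheb}
For every \(\ell\ge0\),
\[
\big|\cL\big(t^dT_\ell(2t-1)\big)\big|\le C\varepsilon\,(\ell+1)^{4d}R^\ell .
\]
\end{lemma}

\begin{proof}
\textit{Separating the degrees.} Let \(d\sigma(b)=\frac34(1-b^2)\,db\) on \([-1,1]\). Let \(\cC_j\) be its orthogonal polynomials, normalized by \(\cC_j(1)=1\). The Funk--Hecke formula on the sphere \(S^4\) (see \cite[Chapter 1]{daixu}) states that, for continuous \(f\),
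\[
\iint f(\chi(a,b,x))\,\cC_j(b)\,d\mu(x)\,d\sigma(b)=\cC_j(a)\int f\,\cC_j\,d\sigma .
\]
Put \(\bar{\cC}_j=\cC_j/\|\cC_j\|_{L^2(\sigma)}\) and \(\beta_{h,j}=\int(\delta+(1-\delta)x)^h\cC_j(x)\,d\sigma(x)\). Integrate \(F_{\delta,\mathbf b}\) against \(\prod_g\bar{\cC}_{j_g}(b_g)\,d\sigma(b_g)\), a signed measure of total variation at most \(1\). Equation~\eqref{eq:LF} yields
\begin{equation}
\label{eq:sep}
\Big|\sum_{h\ge0}\eta^h\prod_{g=1}^d\beta_{h,j_g}\Big|\cdot\Big|\cL\Big(t^d\prod_{g=1}^d\bar{\cC}_{j_g}(a)\Big)\Big|\le\frac{\varepsilon}{1-\eta}.
\end{equation}

\textit{Bounding the coefficients.} Rodrigues' formula reads
\[
(1-x^2)\,\cC_j(x)=\frac{(-1)^j}{2^j(j+1)!}\,\frac{d^j}{dx^j}(1-x^2)^{j+1}.
\]
After \(j\) integrations by parts, we see that \(\int x^h\cC_j\,d\sigma\) vanishes unless \(h=j+2i\) for an integer \(i\ge0\). In that case a beta integral gives
\begin{equation}
\label{eq:moment}
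\int x^h\cC_j\,d\sigma=\frac{3\sqrt\pi}{4}\,\frac{h!}{2^h\,i!\,\Gamma(h-i+5/2)}\ge\frac{2^{-h}}{(h+2)^2}\binom hi .
\end{equation}
In particular, every \(\beta_{h,j}\) is nonnegative.

Fix an integer \(r\ge2\), and put \(i(h)=\lfloor(h+1)/(1+R^2)\rfloor\). The sequence \(h-2i(h)\) starts at \(0\), moves in steps of \(\pm1\), and is at least \(h(R^2-1)/(R^2+1)-1\). We can therefore fix \(h\) with \(h-2i(h)=r\) and \(r\le h\le Cr\). The index \(i=i(h)\) is a mode of the binomial law with \(h\) trials and parameter \(1/(1+R^2)\), so its probability is at least \(1/(h+1)\). Since \(R+R^{-1}=2\tau\), this says that
\[
2^{-h}\binom hi\ge\frac{\tau^hR^{-r}}{h+1}.
\]

Choose \(\delta=1/h\). The coefficients of \(x^h\) and \(x^{h-1}\) in \((\delta+(1-\delta)x)^h\) are then at least \(1/4\). Let \(j\le r\). If \(j\equiv r\pmod2\), we apply Eq.~\eqref{eq:moment} to \(x^h\) and use \(\binom h{(h-j)/2}\ge\binom hi\). Otherwise we apply it to \(x^{h-1}\) and use \(\binom{h-1}{(h-1-j)/2}\ge\binom{h-1}i\ge\frac12\binom hi\). In both cases,
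\[
\beta_{h,j}\ge\frac{\tau^hR^{-r}}{4(h+2)^3}.
\]
Since \(\eta\tau^d=1\), this single value of \(h\) contributes at least \(c\,r^{-3d}R^{-dr}\) to the sum in Eq.~\eqref{eq:sep} whenever all \(j_g\le r\). Let \(f_1,\dots,f_d\) be polynomials of degree at most \(r\). Expanding each in the orthonormal basis \(\bar{\cC}_j\), we obtain
\begin{equation}
\label{eq:products}
\Big|\cL\Big(t^d\prod_{g}f_g(a)\Big)\Big|\le C\varepsilon\,r^{4d}R^{dr}\prod_g\|f_g\|_{L^2(\sigma)} .
\end{equation}

\textit{Passing to Chebyshev polynomials.} Write \(\ell=\ell_1+\dots+\ell_d\) with \(0\le\ell_g\le\lceil\ell/d\rceil\). Let \(U_j\) be the Chebyshev polynomials of the second kind, with \(U_{-1}=0\). Then
\[
T_\ell(a)=\operatorname{Re}\prod_{g=1}^d\Big(T_{\ell_g}(a)+\mathrm i\sqrt{1-a^2}\,U_{\ell_g-1}(a)\Big).
\]
The right side is a signed sum of \(2^{d-1}\) products, each containing an even number of square roots. After pairing these roots, the \(g\)-th factor is \(T_{\ell_g}\), \(U_{\ell_g-1}\) or \((1-a^2)U_{\ell_g-1}\). Each has \(L^2(\sigma)\) norm at most \(2\), because \((1-a^2)U_j(a)^2\le1\). Equation~\eqref{eq:products} with \(r=\lceil\ell/d\rceil+2\) completes the proof, since \(R^{dr}\le R^{\ell+3d}\).
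\end{proof}

\begin{lemma}[Fixed Weights]
\label{lem:fixed}
We have \(\varepsilon\ge\varepsilon_0\coloneqq c\,n^{-4d-1}e^{-Cn^2/m}\varrho^n\).
\end{lemma}

\begin{proof}
Put \(f(z)=\prod_{j=1}^n\big(\varphi(z)-\varphi(j/m)\big)\). The function \(t^df(t)\) vanishes at \(0,1/m,\dots,n/m\), so \(\cL(t^df)=f(1)\). Since \(\varphi\) is injective, \(\log|\varrho-\varphi(t)|\) is Lipschitz on \([0,1/2]\). Hence
\[
|f(1)|\ge\varrho^ne^{-Cn^2/m}.
\]

In the notation of Appendix~\ref{app:map}, \(\varphi\) is analytic on \(\Omega_{R^2}\) and has modulus \(1\) on \(\partial\Omega_R\). Put \(R_n=R^{1+1/(2n)}\le R^{3/2}\). Then \(|\varphi|\le1+C/n\) on \(\Omega_{R_n}\). Also \(|\varphi(j/m)|\le Cn/m\) for \(j\le n\), so \(|f|\le Ce^{Cn^2/m}\) on \(\Omega_{R_n}\).

Bernstein's estimate \cite[Theorem 8.1]{trefethen} states that a function analytic and bounded by \(B\) on \(\Omega_{R_n}\) has an expansion \(\sum_\ell f_\ell T_\ell(2t-1)\) with \(|f_\ell|\le2BR_n^{-\ell}\). The functional \(\cL\) is a finite combination of evaluations on \([0,1]\), so we may apply it term by term. By Lemma~\ref{lem:cheb},
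\[
|f(1)|\le C\varepsilon\,e^{Cn^2/m}\sum_{\ell\ge0}(\ell+1)^{4d}R^{-\ell/(2n)}\le C\varepsilon\,e^{Cn^2/m}n^{4d+1}.
\]
Comparing the two bounds on \(|f(1)|\) proves the lemma.
\end{proof}

\subsection{One Instance for All Weights}

\begin{lemma}[Data-Dependent Weights]
\label{lem:minimax}
For \(n\ge1\) and \(m\ge2n\), there is an instance on \(m\) inputs on which every linear combination of heads of size at most \(n\) has relative error at least \(\varepsilon_0/2\).
\end{lemma}

\begin{proof}
Each instance defines a convex quadratic function of \(\omega\), its squared relative error. Because instances can be mixed, these functions form a convex set \(\mathcal Q\). By Lemma~\ref{lem:fixed}, \(\sup_{e\in\mathcal Q}e(\omega)\ge\varepsilon_0^2\) for every \(\omega\). Taking \(\omega=0\) shows that \(\varepsilon_0\le1\).

Let \(\mathcal N\) be the intersection, over all instances, of the kernels of the maps \(\omega\mapsto\sum_S\omega_S\Pi_Sy\). Every \(e\in\mathcal Q\) is invariant under translation by \(\mathcal N\), so we may restrict to \(\omega\in\mathcal N^\perp\). The space of weights has finite dimension, so finitely many of these kernels already intersect in \(\mathcal N\). An equal mixture of the corresponding instances gives a function \(e_0\in\mathcal Q\) that is coercive on \(\mathcal N^\perp\). The set \(\mathcal B=\{\omega\in\mathcal N^\perp:e_0(\omega)\le2\}\) is thus nonempty, compact and convex.

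The map \((\omega,e)\mapsto e(\omega)\) is continuous, convex in \(\omega\) and linear in \(e\). Sion's minimax theorem\cite{sion} therefore gives
\[
\sup_{e\in\mathcal Q}\min_{\omega\in\mathcal B}e(\omega)=\min_{\omega\in\mathcal B}\sup_{e\in\mathcal Q}e(\omega)\ge\varepsilon_0^2 .
\]
Choose \(e_1\in\mathcal Q\) with \(e_1\ge\varepsilon_0^2/2\) on \(\mathcal B\). Then \((e_0+e_1)/2\in\mathcal Q\) is at least \(\varepsilon_0^2/4\) on \(\mathcal B\), and at least \(1\) on the rest of \(\mathcal N^\perp\).
\end{proof}

\section{Conformal Map Details}
\label{app:map}

The conformal map of an ellipse is classical and goes back to Schwarz; see \cite{nehari}. We verify the form that we use. If \(z=(2-\zeta-\zeta^{-1})/4\), then \(|z|+|1-z|=(|\zeta|+|\zeta|^{-1})/2\). For \(\rho>1\), let \(\Omega_\rho\) be the interior of the ellipse \(|\zeta|=\rho\), so that \(\Omega=\Omega_R\). Define
\[
\varphi(z)=\frac{4z}{R}\prod_{j\ge1}\left[\frac{(1-q^{2j}\zeta)(1-q^{2j}/\zeta)}{(1-q^{2j-1}\zeta)(1-q^{2j-1}/\zeta)}\right]^2 .
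\]
The product is invariant under \(\zeta\mapsto1/\zeta\). It therefore defines an analytic function of \(z\) on \(\Omega_{R^2}\), real on the real axis, and the only zero of \(\varphi\) there is a simple one at \(0\).

On \(|\zeta|=R\) we have \(\bar\zeta=1/(q\zeta)\). Hence
\[
|1-q^{2j}\zeta|=|1-q^{2j-1}/\zeta|,\qquad|1-q^{2j}/\zeta|=|1-q^{2j+1}\zeta| .
\]
The modulus of the product telescopes to \(|1-q\zeta|^{-2}=|1-1/\zeta|^{-2}\). Since \(|4z|=R\,|1-1/\zeta|^2\), we get \(|\varphi|=1\) on \(\partial\Omega\). By the argument principle, \(\varphi\) maps \(\Omega\) bijectively onto the unit disk. Setting \(\zeta=1\) gives \(\varphi'(0)>0\), and setting \(\zeta=-1\) gives the stated value of \(\varrho=\varphi(1)\).

\section{Full Proofs and Derivations}

\subsection{Proofs of Theorem~\ref{thm:convex} and Proposition~\ref{prop:baking}}
\label{app:convex}

\begin{proof}
\textit{Upper bound.} The operator \(\bar\Pi=\sum_S\omega_S\Pi_S\) satisfies \(0\preceq\bar\Pi\preceq\Pi\), which settles the case \(c_\omega=0\). Otherwise, scale the local basis so that \(I\preceq G\preceq\kappa I\), and put \(\bar P=\sum_S\omega_SP_S\succeq c_\omega I\).

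For \(y=\Phi x\), let \(y_S=\Phi P_S\bar P^{-1}x\in\cH_S\). Then \(\sum_S\omega_Sy_S=y\), and
\[
\sum_S\omega_S\|y_S\|^2=\|y\|^2+\sum_S\omega_S\|y_S-y\|^2\le\|y\|^2+\kappa\,x^\top(\bar P^{-1}-I)x\le\big(1+\kappa(c_\omega^{-1}-1)\big)\|y\|^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\|y\|^4=\Big(\sum_S\omega_S\langle\Pi_Sy,y_S\rangle\Big)^2\le\langle y,\bar\Pi y\rangle\sum_S\omega_S\|y_S\|^2 .
\]
Hence \(\bar\Pi\succeq(1-f_\kappa(c_\omega))\Pi\), so \(\|\Pi-\bar\Pi\|\le f_\kappa(c_\omega)\). Apply this to the columns of \(\Pi Y\), using \(\Pi_S\Pi=\Pi_S\).

\textit{Lower bound.} Let \(V=\R^p\), with one coordinate for each input, and put \(s=p^{-1/2}(1,\dots,1)^\top\). Take \(y=s^{\otimes d}\) and \(G=\kappa I-(\kappa-1)yy^\top\). Multiplying \(G\) by \(1-\eta\) changes no relative error and produces an instance. Before this scaling, \(Gy=y\) and \(\|y\|_G=1\).

Put \(x_S=\|P_Sy\|^2=(|S|/p)^d\). The vector \(P_Sy\) is multiplied by \(\kappa-(\kappa-1)x_S\) under \(P_SGP_S\). Therefore
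\[
\langle y,\Pi_Sy\rangle_G=\frac{x_S}{\kappa-(\kappa-1)x_S}=1-f_\kappa(x_S).
\]
Take the inner product of the error with \(y\). Since \(f_\kappa\) is decreasing, convex weights have relative error at least \(\sum_S\omega_Sf_\kappa(x_S)\ge f_\kappa((k/p)^d)\). Lemma~\ref{lem:realize} turns the instance into a data set.

\textit{Comparison with truncation.} On this data set the distinct monomials are independent, so the full model is a unique polynomial. The truncated ensemble corresponds to \(\bar Py\). With uniform weights and \(x=(k/p)^d\), we have \(\langle y,\bar Py\rangle=x\). Hence
\[
\|y-\bar Py\|_G^2=(1-x)^2+\kappa\min_{\alpha\in\R}\|\bar Py-\alpha y\|^2 .
\]
The diagonal of \(\bar P\) lies in \([0,1]\) and is constant on the index tuples with \(d\) distinct entries. The other tuples form a fraction at most \(\binom d2/p\) of all tuples, which bounds the minimum. Finally, \(f_\kappa(x)>1-x\) for \(0<x<1\).
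\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

The heads were counted in Section~\ref{subsec:cost}. Every label meets at most \(d\) blocks, so we may treat each block as one input. In this subsection \(S\) ranges over subsets of \([p']\), and
\[
\cA(z)\coloneqq\sum_Sz^{|S|}(1-z)^{p'-|S|}\Pi_S .
\]

\begin{lemma}[Bound on the Average Head]
\label{lem:ellipse}
For \(|w|=r_n\), we have \(\|\cA(\psi(w))\|\le B_n\coloneqq(2n+3)\kappa/\eta\).
\end{lemma}

\begin{proof}
Put \(z=\psi(w)\) and \(\vartheta=|z|+|1-z|\in[1,\tau)\). Let \(x=(\sqrt z,\sqrt{1-z})^\top\), with any choice of roots. Since \(x^\top x=1\), the matrix \(xx^\top\) is idempotent. Its norm is \(\vartheta\) and its upper left entry is \(z\).

Let \(X_i\) act as \(xx^\top\) on the \(i\)-th factor of \((\mathbb C^2)^{\otimes p'}\). For a matrix-valued function \(F\) of \(S\), define
\[
X^S=\prod_{i\in S}X_i\prod_{i\notin S}(I-X_i),\qquad \widehat F=\sum_SX^S\otimes F(S),\qquad\|F\|_z=\|\widehat F\| .
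\]
The \(X^S\) are idempotents that annihilate one another and sum to \(I\). Thus \(\|\cdot\|_z\) is submultiplicative for pointwise products, and it equals the operator norm on constant functions. Compressing the first tensor factor of \(\widehat F\) to the unit vector \((1,0)^{\otimes p'}\) gives
\begin{equation}
\label{eq:compress}
\Big\|\sum_Sz^{|S|}(1-z)^{p'-|S|}F(S)\Big\|\le\|F\|_z .
\end{equation}
For the mask function \(P:S\mapsto P_S\), the operator \(\widehat P\) is an orthogonal direct sum over the basis columns. A column with label \(T\) contributes the block \(\prod_{i\in T}X_i\). Therefore \(\|P\|_z\le\vartheta^d\).

Scale the local basis so that \(G=I-E\) with \(\|E\|\le\eta\). Then \(\|\Phi\|^2\le1+\eta\) and \((P_SGP_S)^+=\sum_{h\ge0}P_S(EP_S)^h\). By Eq.~\eqref{eq:proj},
\begin{equation}
\label{eq:neumann}
\|S\mapsto\Pi_S\|_z\le\frac{(1+\eta)\vartheta^d}{1-\eta\vartheta^d}.
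\end{equation}

It remains to bound the denominator. Choose \(\alpha,\beta\) of modulus one with \(\operatorname{Re}(\alpha z+\beta(1-z))=\vartheta\). The function \(\tau-\operatorname{Re}(\alpha\psi+\beta(1-\psi))\) is positive and harmonic on the unit disk, and it is at least \(\tau-1\) at \(0\). Harnack's inequality gives
\[
\tau-\vartheta\ge\theta(\tau-1),\qquad\theta=\frac{1-r_n}{1+r_n}=\frac1{2n+3}.
\]
By convexity, \(\vartheta^d\le\theta+(1-\theta)\tau^d\), and so \(1-\eta\vartheta^d\ge\theta(1-\eta)\). Since also \(\vartheta^d\le1/\eta\), the right side of Eq.~\eqref{eq:neumann} is at most \(B_n\). Equation~\eqref{eq:compress} finishes the proof.
\end{proof}

The second step uses the Poisson kernel in a manner familiar from the optimal recovery of analytic functions.

\begin{lemma}[Extrapolation]
\label{lem:extrapolate}
If \(\|\cA(\psi(w))\|\le B\) for \(|w|=r_n\), then the weights~\eqref{eq:weights} satisfy
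\[
\Big\|\Pi-\sum_S\omega_S\Pi_S\Big\|\le e\,(B+1)\,\varrho^{n+1}.
\]
\end{lemma}

\begin{proof}
Note that \(r_n^{-(n+1)}\le e\). If \(\varrho\ge r_n\), the ensemble operator is \(\Pi_\emptyset\), and the left side is at most \(1\le e\varrho^{n+1}\).

Otherwise \(\lambda=\varrho/r_n<1\). Write \(\cA(\psi(w))=\sum_{j\ge0}A_jw^j\). Then
\[
A_0=\Pi_\emptyset,\qquad\Pi=\cA(1)=\sum_{j\ge0}\varrho^jA_j,\qquad\sum_S\omega_S\Pi_S=\sum_{j=0}^n\gamma_jA_j .
\]
The Poisson kernel \(\mathcal P(\theta)=\sum_{j\in\mathbb Z}\lambda^{|j|}e^{\mathrm ij\theta}\) is positive and has mean \(1\). Integration term by term gives
\[
\frac{\lambda^{n+1}}{2\pi}\int_0^{2\pi}\cA\big(\psi(r_ne^{\mathrm i\theta})\big)e^{-\mathrm i(n+1)\theta}\mathcal P(\theta)\,d\theta=\sum_{j>n}\varrho^jA_j+\sum_{j=0}^n\varrho^j\lambda^{2(n+1-j)}A_j .
\]
The left side has norm at most \(\lambda^{n+1}B\). The right side equals \(\Pi-\sum_S\omega_S\Pi_S+\lambda^{2(n+1)}\Pi_\emptyset\). The error therefore has norm at most \(\lambda^{n+1}(B+1)\le e(B+1)\varrho^{n+1}\).
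\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The two lemmas bound the norm of \(\Pi-\sum_S\omega_S\Pi_S\) by \(e(B_n+1)\varrho^{n+1}\le6(n+2)\kappa\eta^{-1}\varrho^{n+1}\). Apply this operator to the columns of \(\Pi Y\), using \(\Pi_S\Pi=\Pi_S\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
Place a copy of the instance of Lemma~\ref{lem:minimax} on each set \(J\subseteq[p]\) of size \(m\), and mix the copies equally. On the copy indexed by \(J\), the head on \(S\) acts as the head on \(S\cap J\).

Fix at most \(K\) heads of size at most \(k\). Call \(J\) \emph{uncovered} if each of these heads meets it in at most \(n\) inputs. If \(k\le n\), every \(J\) is uncovered. In general, for uniformly random \(J\) and a fixed head \(S\), a union bound gives
\[
\mathbb P\big(|S\cap J|\ge n+1\big)\le\binom m{n+1}\frac{\binom{|S|}{n+1}}{\binom p{n+1}}\le\binom m{n+1}\Big(\frac kp\Big)^{n+1}.
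\]
Under either hypothesis, at least half of the sets \(J\) are therefore uncovered. On each of those copies, the relative error is at least \(\varepsilon_0/2\) for all weights. The mixture thus has relative error at least \(\varepsilon_0/\sqrt8\). It does not depend on the heads or the weights, and Lemma~\ref{lem:realize} turns it into a data set.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}
\label{app:rate}

\begin{proof}
Put \(x=p/k\). For the upper bound, take \(n=\min\{k,\lfloor\log K/\log(9x)\rfloor\}\). Then \((9x)^n\le K\) and \(n\sim\nu\). Theorem~\ref{thm:upper} gives \(\cE\le\varrho^{(1+o(1))\nu}\).

For the lower bound, put
\[
A=\lceil\log x\rceil,\qquad n=\min\Big\{k,\ \Big\lceil\frac{\log(2K)}{\log(x/(eA))}\Big\rceil\Big\},\qquad m=A(n+1).
\]
Again \(n\sim\nu\), and for large \(x\) we have \(2n\le m\le2Ak\le p\). If \(n<k\), then
\[
K\binom m{n+1}x^{-(n+1)}\le K\Big(\frac{eA}{x}\Big)^{n+1}\le\frac12 .
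\]
Thus Theorem~\ref{thm:lower} applies whether \(n=k\) or \(n<k\). Since \(n^2/m\le n/A=o(n)\), it gives \(\cE\ge\varrho^{(1+o(1))\nu}\).

The last assertion of the theorem follows by taking \(n=k\) in both bounds, with \(m=k^2\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}
\label{app:gauss}

\begin{proof}
Centering the regressors does not change the spaces \(\cH_S\), so we assume they have mean zero and covariance \(\Sigma\). Let \(D_S\) be the mask on the regressors, and put
\[
\pi_S=\Sigma^{1/2}(D_S\Sigma D_S)^+\Sigma^{1/2}.
\]
The Wiener chaos decomposition \cite[Chapters 2--4]{janson} identifies the polynomials of degree at most \(d\) isometrically with \(\bigoplus_{j\le d}\mathrm{Sym}^j(\R^{pM})\). It sends \(\cH_S\) to the sum of the symmetric powers of the range of \(\pi_S\). Hence \(\Pi_S\) acts on the \(j\)-th summand as \(\pi_S^{\otimes j}\).

Use the ellipse and conformal map for degree one, and let \(z=\psi(w)\) with \(|w|=r_n\). The proof of Lemma~\ref{lem:ellipse}, applied with \(\Phi=\Sigma^{1/2}\), gives \(\|\pi\|_z\le B_n\). The function \(\pi^{\otimes j}\) is the pointwise product of \(j\) functions of the form \(I\otimes\dots\otimes\pi\otimes\dots\otimes I\), each of norm \(\|\pi\|_z\). By submultiplicativity and Eq.~\eqref{eq:compress}, \(\|\cA(z)\|\le B_n^d\). Lemma~\ref{lem:extrapolate} bounds the relative error by \(e(B_n^d+1)\varrho_1^{n+1}\le6B_n^d\varrho_1^{n+1}\).

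For the lower bound, take the instance constructed in Appendix~\ref{app:lower} with tensor degree one. Pad \(G\) with an identity block and \(y\) with zeros, so that every input has the same number \(M\) of coordinates. Let the regressor vector \(x\) be centered Gaussian with covariance \(G\), and let the output be \(\langle y,x\rangle\). This output lies in the first chaos, so heads of every degree \(d\ge1\) act on it as in the instance. This gives the stated lower bound. The asymptotic formula follows as in Appendix~\ref{app:rate}.
\end{proof}

\end{document}
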